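\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\wh}{\widehat}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}
\title{Optimal rates for resistant estimators in partly linear regression models on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a partly linear model whose nonparametric predictor has a density, bounded away from zero and infinity, on a compact Riemannian manifold of dimension $d$. Suppose that the two nuisance functions have H\"older smoothness $a$ and $b$, with $a+b>d/2$. We find the minimax rate for the regression parameter when a fraction $\alpha$ of the sample is replaced arbitrarily and the other observations are moved by $\delta$ in quadratic mean. The parametric order $n^{-1/2}+\alpha+\delta$ is attainable if and only if $\min(a,b)\ge1$ and $a+b\ge d/2+1$, one derivative above the threshold for exact data. For Lipschitz functions, this means curves and surfaces only. When the smoothness and the bounds of the model are known, one estimator with a data-driven bandwidth attains the rate for all $\alpha$ and $\delta$, with no symmetry or moment conditions. The same exponents hold for Prohorov and bounded Lipschitz neighborhoods of the sample.
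\end{abstract}

\section{Introduction}

In a partly linear regression model, a response $y_i\in\R$ is related to covariates $x_i\in\R^p$ and $t_i$ through
\begin{equation}\label{model}
y_i=x_i\T\beta+g(t_i)+\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
with $g$ unknown and $\varepsilon_i$ independent of $(x_i,t_i)$. The model goes back to \cite{eng}. Its main attraction is that $\beta$ can be estimated at the rate $n^{-1/2}$ although $g$ cannot (see \cite{sp}). If $t$ has dimension $d$, $g$ has $a$ derivatives and $E(x|t)$ has $b$ derivatives, this is possible when $a+b>d/2$ (see \cite{dn}). The value $d/2$ is also the threshold in the minimax theory of \cite{rob}.

Henry and Rodriguez \cite{hr} let $t$ take values on a compact Riemannian manifold, as is natural for directions and orientations, and asked for resistant estimators. For $a=b=1$, they combined the three-step method of \cite{bb} with the robust smoothers of \cite{hrnp}. They examined contamination numerically, and their proof of asymptotic normality uses an entropy bound of order $\eta^{-d}$, whose square root is integrable at zero only if $d=1$. Two questions remain: how resistant can an estimator of $\beta$ be, and in which dimensions is resistance compatible with the parametric rate?

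Resistance has two parts (see \cite{ham} and \cite{bfy}). An estimator should change little when a fraction $\alpha$ of the data is changed arbitrarily, and also when all the data are changed by a small amount $\delta$. In a normal linear model, the best possible error is of order $n^{-1/2}+\alpha+\delta$. In (\ref{model}), the small changes turn out to be the harder part. For $a+b>d/2$ and a density of $t$ bounded away from zero and infinity, under the assumptions listed in Section \ref{asymp}, we prove that the minimax error is of order
\begin{equation}\label{rate}
r_n(\alpha,\delta)=\frac1{\sqrt n}+\alpha+\delta+\delta^{\frac{a+b}{1+\max(a,b)}}+\left(\frac{\delta^2}{n}\right)^{\frac{a+b}{2(a+b)+d+2}}.
\end{equation}
Consequently, the parametric order is attainable exactly when
\[
\min(a,b)\ge1\qquad\mbox{and}\qquad a+b\ge\frac d2+1 .
\]
For $a=b=1$ this holds on curves and surfaces and fails in every higher dimension. In particular it fails for $d=3$, where exact data still allow the rate $n^{-1/2}$.

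Minimax theory for small changes of all the data, measured by a Wasserstein distance, was developed in \cite{zjs}, \cite{ll} and \cite{cd} for location, covariance and linear regression. Gross errors are added in \cite{ngs} and \cite{pp}, which treat means and distributions. The closest work is that of Chao and Dobriban \cite{cd}, who also find the pointwise rate for a density under independent perturbations, using the dynamic formulation of optimal transport. For smooth functionals, \cite{nam} expresses the first-order effect of a displacement through the gradient of the influence function. We know of no earlier minimax rate for $\beta$ in (\ref{model}) under such perturbations.

Our lower bound uses random bumps, as in \cite{rob}, and matches normal moments, as in \cite{wbcl} and \cite{jms}. Like \cite{cd}, it uses a continuity equation. The main new step is a coupling of whole samples from two models, in which a change of $\beta$ is hidden by moving the points $t_i$ along the manifold. That a perturbation chosen after seeing the sample can exploit its noise is known from the work of \cite{can} on testing with outliers.

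Section \ref{est} defines the perturbations and the estimators. Section \ref{asymp} states the rates, and Section \ref{band} gives a bandwidth selector that needs neither $\alpha$ nor $\delta$. Examples appear in Section \ref{ex}. All the proofs are collected in the Appendix.

\section{The model and the estimators}\label{est}

\subsection{Perturbed samples}

Let $(M,\gamma)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. Denote by $d_\gamma$ its distance and by $\nu$ its volume measure, normalized to have mass one. The clean sample $Z=(z_1,\dots,z_n)$ consists of independent copies of $z=(y,x,t)\in\R^{p+1}\times M$ following (\ref{model}). Distances between observations are measured by
\[
\rho(z,z')^2=|y-y'|^2+|x-x'|^2+d_\gamma(t,t')^2 .
\]
For $\alpha,\delta\in[0,1]$, let $\cN_{\alpha,\delta}(Z)$ be the set of samples $Z'=(z_1',\dots,z_n')$ for which there is a set $O$ of at most $\alpha n$ indices with
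\begin{equation}\label{nbhd}
\frac1n\sum_{i\notin O}\rho(z_i,z_i')^2\le\delta^2 .
\end{equation}
Only $Z'$ is observed, and it may depend on $Z$ in any way. For a class $\cP$ of models, the risk of an estimator $T$ and the minimax risk are
\[
R_n(T;\alpha,\delta)=\sup_{P\in\cP}E_P\sup_{Z'\in\cN_{\alpha,\delta}(Z)}|T(Z')-\beta|,
\qquad R_n(\alpha,\delta)=\inf_TR_n(T;\alpha,\delta).
\]

\subsection{Resistant estimates}

We first make the variables bounded and then smooth them linearly. Let $\psi=\tanh$. For $\theta\in\R^p$ and a unit vector $u$, put
\[
A_\theta(z)=\psi(y-x\T\theta),\qquad B_u(z)=\psi(u\T x).
\]
Given $t$, the variables $A_\beta$ and $B_u$ are independent. We therefore look for a value of $\theta$ that leaves little conditional covariance in every direction $u$, in the spirit of the projection estimates of \cite{my}.

Write $s=a+b$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The bandwidth ranges over
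\[
\cH=\{h_02^{-j}:j=0,1,\dots\}\cap[n^{-1/(2s)},1],
\]
where $h_0>0$ is a small constant. For $h\in\cH$, fix a maximal $h$-separated set $\{o_k\}$ in $M$ and define the partition of unity
\[
w_k(t)=\frac{K(d_\gamma(t,o_k)/h)}{\sum_lK(d_\gamma(t,o_l)/h)},\qquad K(r)=\min\{1,(2-r)_+\}.
\]
Let $\pi_k(t)$ be the vector of monomials of degree less than $a\vee b$ in the rescaled normal coordinates $\exp_{o_k}^{-1}(t)/h$, with first entry $1$. Given any sample $z_1,\dots,z_n$, the estimator is computed in three steps.

\begin{itemize}
\item[] \textbf{Step 1:} Let $N_k=\sum_iw_k(t_i)$ and $G_k=\sum_iw_k(t_i)\pi_k(t_i)\pi_k(t_i)\T$. For a function $B$ of $z$, put
\[
\wh B_k=G_k^{-1}\sum_iw_k(t_i)\pi_k(t_i)B(z_i)\quad\mbox{if }\lambda_{\min}(G_k)>\lambda_0N_k,
\]
and $\wh B_k=0$ otherwise, where $\lambda_0>0$ is a small constant. Set $\wh B(t)=\sum_kw_k(t)\pi_k(t)\T\wh B_k$.
\item[] \textbf{Step 2:} Compute the residual covariances
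\[
Q_h(A,B)=\frac1n\sum_{i=1}^nA(z_i)\{B(z_i)-\wh B(t_i)\}.
\]
\item[] \textbf{Step 3:} Let $\wh\beta_h$ minimize $\sup_{|u|=1}|Q_h(A_\theta,B_u)|$ over $|\theta|\le L$, with $L$ as in Section \ref{asymp}. Ties are broken lexicographically.
\end{itemize}
The estimator does not depend on the order of the observations, and it does not split the sample.

\section{Asymptotic results}\label{asymp}

For $r>0$, let $j$ be the largest integer smaller than $r$. We denote by $\|\xi\|_r$ the supremum over $o\in M$ of the $C^{j,r-j}$ norm of $\xi\circ\exp_o$, on the ball whose radius is half the injectivity radius of $M$. Thus $r=1$ corresponds to Lipschitz functions. Fix $a,b>0$ and $L\ge3$. From now on, $\cP$ is the class of models (\ref{model}) that satisfy the following assumptions.

\begin{itemize}
\item[$H1.$] The variable $t$ has a density $f$ with respect to $\nu$, and $1/L\le f\le L$.
\item[$H2.$] The error is independent of $(x,t)$, and $P(|\varepsilon|\le L)\ge1/2$.
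\item[$H3.$] $|\beta|\le L$ and $\|g\|_a\le L$.
\item[$H4.$] For every unit vector $u$, the function $\phi_u(t)=E(\psi(u\T x)|t)$ satisfies $\|\phi_u\|_b\le L$.
\item[$H5.$] For every unit vector $u$ and every $t$, $\operatorname{Var}(\psi(u\T x)|t)\ge1/L$.
\end{itemize}

\head{Remark 3.1.} No smoothness of $f$ is required, and neither $x$ nor $\varepsilon$ needs to be symmetric or to have moments. Assumptions $H4$ and $H5$ refer to a fixed version of the conditional law of $x$. They hold for some $L$ if $x=\phi(t)+\eta$, where $\phi$ has smoothness $b$ and $\eta$ is independent of $t$ and not concentrated on an affine hyperplane. For a binary $x$, assumption $H4$ says that $P(x=1|t)$ has smoothness $b$.

\medskip
The letters $c$ and $C$ stand for positive constants that depend only on $M,p,a,b$ and $L$, and on $q$ or $\eta$ when these appear as subscripts. The constants $h_0$ and $\lambda_0$ depend only on $M,p,a,b$ and $L$, and are fixed in Lemma A.1.

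\subsection{The optimal rate}

Call a model \emph{normal} if $t$ has law $\nu$, $\varepsilon\sim N(0,1)$, and $x-E(x|t)\sim N(0,I_p)$ is independent of $t$.

\head{Theorem 3.1.1.} \textsl{Assume that $a+b>d/2$. For all $n\ge1$ and $\alpha,\delta\in[0,1]$,
\[
c\,r_n(\alpha,\delta)\le R_n(\alpha,\delta)\le C\,r_n(\alpha,\delta),
\]
where $r_n$ is given by (\ref{rate}). More precisely:
\begin{itemize}
\item[a)] If $h\in\cH$ and $h^s\ge r_n(\alpha,\delta)$, then $R_n(\wh\beta_h;\alpha,\delta)\le Ch^s$.
\item[b)] Let $2\le q<\infty$. The lower bound remains true, with a constant $c_q$, if $\cP$ is restricted to its normal models and (\ref{nbhd}) is strengthened to $n^{-1}\sum_{i\notin O}\rho(z_i,z_i')^q\le\delta^q$.
\end{itemize}}

\head{Corollary 3.1.1.} \textsl{For any $a,b>0$, the following are equivalent.
\begin{itemize}
\item[i)] $R_n(\alpha,\delta)\le C(n^{-1/2}+\alpha+\delta)$ for all $n$, $\alpha$ and $\delta$.
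\item[ii)] $R_n(0,n^{-1/2})=O(n^{-1/2})$.
\item[iii)] $a\wedge b\ge1$ and $a+b\ge d/2+1$.
\end{itemize}}

\head{Remark 3.1.1.} The last two terms of (\ref{rate}) can be understood as follows. Move the points of a region of diameter $h$ by $\delta$, in a direction that depends on the sign of their residuals. This creates a bump of height $\delta/h$ in one regression function. The residual covariance changes by this height times the variation of the other regression function over the region, as seen in the sample. That variation consists of a signal of size $h^{\min(a,b,1)}$ and a noise of size $(nh^d)^{-1/2}$. Balancing the two products against the bias $h^{a+b}$ leads to (\ref{rate}).

\head{Remark 3.1.2.} The threshold for exact data involves only $a+b$, so one smooth function can compensate for a rough one. This is no longer so when $\delta>0$. If $a\wedge b<1$, the fourth term of (\ref{rate}) is of larger order than $\delta$, however large $a\vee b$ is, and it does not decrease with $n$.

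\subsection{Prohorov and bounded Lipschitz neighborhoods}

Classical robustness theory describes both kinds of change with one metric for weak convergence. Define $R_n^{\Pi}(\delta)$ like $R_n(\alpha,\delta)$, but let $Z'$ range over the samples of size $n$ whose empirical distribution $P_n'$ is within Prohorov distance $\delta$ of the empirical distribution $P_n$ of $Z$. Define $R_n^{BL}(\delta)$ in the same way from
\[
d_{BL}(Z,Z')=\sup\{|P_nF-P_n'F|:\ |F|\le1,\ F\mbox{ is $1$-Lipschitz}\}.
\]

\head{Theorem 3.2.1.} \textsl{Assume that $a+b>d/2$, and write $r_n=r_n(0,\delta)$. For all $n\ge2$, $\delta\in[0,1]$ and $\eta>0$,
\[
c_\eta n^{-\eta}r_n\le R_n^{\Pi}(\delta)\le Cr_n,\qquad
c\,r_n\le R_n^{BL}(\delta)\le C\left\{r_n+\left(\frac{\delta^2\log n}{n}\right)^{\frac{s}{2s+d+2}}\right\}.
\]}

In particular, when $a+b>d/2$, condition iii) is also necessary and sufficient for the rate $n^{-1/2}$ over Prohorov neighborhoods of radius $n^{-1/2}$.

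\section{Bandwidth selection}\label{band}

The best bandwidth in Theorem 3.1.1 grows with $\alpha$ and $\delta$, which are not known in practice. On the other hand, the error at any larger bandwidth $h$ is of the known order $h^s$. This suggests using Lepski's method \cite{lep} in the reverse direction, as is done in \cite{jor} to adapt to a proportion of outliers. Define
\[
\wh h=\min\{h\in\cH:\ |\wh\beta_h-\wh\beta_{h'}|\le2C_0(h')^s\mbox{ for all }h'\in\cH\mbox{ with }h'\ge h\}
\]
and $\wh\beta=\wh\beta_{\wh h}$. If $\cH$ is empty, put $\wh\beta=0$.

\head{Theorem 4.1.} \textsl{Assume that $a+b>d/2$. There is a constant $C_0$, depending only on $M,p,a,b$ and $L$, such that $R_n(\wh\beta;\alpha,\delta)\le Cr_n(\alpha,\delta)$ for all $n\ge1$ and all $\alpha,\delta\in[0,1]$.}

\medskip
Thus the protection costs nothing in rate: on a clean sample, $\wh\beta$ has error of order $n^{-1/2}$.

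\section{Examples}\label{ex}

Take $a=b=1$, the order of smoothness used in \cite{hr}. On the circle, the sphere $S^2$ or the two-dimensional torus, the minimax rate is $n^{-1/2}+\alpha+\delta$. On a manifold of dimension three, such as the rotation group $SO(3)$, it is
\[
n^{-1/2}+\alpha+\delta+(\delta^2/n)^{2/9}.
\]
There, $\sqrt n$ arbitrary outliers leave the parametric rate intact, while displacements of size $n^{-1/2}$ force an error of order $n^{-4/9}$ on every estimator. The parametric rate survives only if $\delta=O(n^{-5/8})$.

The other obstruction already appears on surfaces. If $d=2$, $a=2$ and $b=1/2$, then $a+b>d/2+1$, and yet the rate is $n^{-1/2}+\alpha+\delta^{5/6}$.

When $a+b\le d/2$, as happens for Lipschitz functions with $d\ge4$, Corollary 3.1.1 excludes the parametric order, but we do not determine the exact rate. Optimal constants and adaptation to $a$ and $b$ are also left open.

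\appendix
\section{Appendix}

Put $m=nh^d$ and $a_0=\min(a,b,1)$, and let $e_1$ be the first canonical vector of the appropriate dimension. Except in the proof of the Corollary, we assume $s>d/2$, so that $m\ge n^{1-d/(2s)}$ is at least a positive power of $n$ for $h\in\cH$. The estimators are bounded by $L$, so the upper bounds need proof only for large $n$.

Denote by $\mathcal B_k(r)$ the geodesic ball of center $o_k$ and radius $r$. By comparison of volumes, there are at most $Ch^{-d}$ centers, and each point lies in at most $C$ of the balls $\mathcal B_k(4h)$. Hence $w_k\ge c$ on $\mathcal B_k(h)$, and on $\mathcal B_k(4h)$ both $w_k$ and $\pi_k$ are bounded by $C$ and $C/h$-Lipschitz.

\subsection{The clean sample}

Call a class $\mathcal G$ of functions \emph{polynomial} if it is bounded by $C$ and its covering numbers satisfy $N(\eta,\mathcal G,L^2(Q))\le(C/\eta)^C$ for all probability measures $Q$ and $0<\eta<1$. For such a class, independent variables $X_i$, real numbers $v_i$ and $q\ge1$, symmetrization and chaining give
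\begin{equation}\label{max}
\Big\|\sup_{F\in\mathcal G}\Big|\sum_iv_i\{F(X_i)-EF(X_i)\}\Big|\Big\|_{L^q}\le C\sqrt q\,\Big(\sum_iv_i^2\Big)^{1/2}.
\end{equation}
See Sections 2.2 and 2.3 of \cite{vw}, and take $Q$ with masses proportional to $v_i^2$ at the points $X_i$. The class $\{B_u\}$ is polynomial, being a bounded monotone transform of a class of linear functions (Section 2.6 of \cite{vw}). By Jensen's inequality, so is $\{\phi_u\}$.

Let $\mu(t)=E\psi(g(t)+\varepsilon)$. Then $E(A_\beta|x,t)=\mu(t)$, and $\|\mu\|_a\le C$ because $\psi$ has bounded derivatives of every order. Define
\begin{align*}
\xi_k&=\frac1m\Big|\sum_iw_k(t_i)\pi_k(t_i)\{A_\beta(z_i)-\mu(t_i)\}\Big|
+\sup_u\frac1m\Big|\sum_iw_k(t_i)\pi_k(t_i)\{B_u(z_i)-\phi_u(t_i)\}\Big|,\\
\bar\xi_h^{\,2}&=h^d\sum_k\xi_k^2,\qquad\Theta_h=\sup_u|Q_h(A_\beta,B_u)|.
\end{align*}

\head{Lemma A.1.} \textsl{If $\lambda_0$ and $h_0$ are small enough, the set $\Omega_n$ of samples on which i)--iii) hold for all $h\in\cH$, $k$ and $u$ has probability at least $1-C/n$.
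\begin{itemize}
\item[i)] The ball $\mathcal B_k(3h)$ contains at most $Cm$ points $t_i$, and $\lambda_{\min}(G_k)\ge\max(cm,2\lambda_0N_k)$.
\item[ii)] $\xi_k\le C\sqrt{(\log n)/m}$. Moreover, for $A=A_\beta$, $B=B_u$ and $t\in\mathcal B_k(3h)$,
\[
|\wh A_k-\mu(t)e_1|+|\wh B_k-\phi_u(t)e_1|\le C(h^{a_0}+\xi_k).
\]
\item[iii)] If $0\le r\le2L$ and $D=A_{\beta-ru}-A_\beta$, then $Q_h(D,B_u)\ge c\,(r+P_nD^2)$.
\end{itemize}
In addition, $E(\bar\xi_h^{\,2}1_{\Omega_n})\le C/m$, and on $\Omega_n$ we have $\Theta_h\le Ch^s+Y_h$ for a variable $Y_h\ge0$ with $EY_h^2\le C/n$.}

\head{Proof of Lemma A.1.} i) We have $\lambda_{\min}(EG_k)\ge cm$, because $f$, $w_k$ and the volume density in normal coordinates are bounded below on $\mathcal B_k(h)$. The entries of $G_k$ and the number of points in $\mathcal B_k(3h)$ are sums of bounded independent variables, with mean and variance $O(m)$. There are at most $Cn$ pairs $(h,k)$. Bernstein's inequality now gives i) for a small $\lambda_0$.

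ii) Condition on $t_1,\dots,t_n$ satisfying i). By (\ref{max}), $\|\xi_k\|_{L^q}\le C\sqrt{q/m}$. Taking $q=2$ gives the bound for $\bar\xi_h$. Taking $q=\log n$ gives the bound for $\xi_k$ outside an event of probability $n^{-2}$. The displayed inequality follows because the local fit of the constant $1$ is $e_1$, $|G_k^{-1}|\le C/m$, and $\mu$ and $\phi_u$ vary by at most $Ch^{a_0}$ on $\mathcal B_k(3h)$.

iii) By $H5$, $\phi_u^2\le1-1/L$, so $|\phi_u|\le1-1/(2L)$. Choose $L_1$ with $1-\psi(L_1)\le1/(4L)$, and put
\[
c_1=\frac{\psi'(2L+2LL_1)}{8L},\qquad\eta=\min\Big\{\frac1{8L},\frac{c_1}{8L_1}\Big\}.
\]
By ii), $\sup_{u,t}|\wh B_u(t)-\phi_u(t)|\le\eta$ when $h_0$ is small and $n$ is large. Let $\bar x$ be $u\T x$ truncated to $[-L_1,L_1]$, and let $\bar D=\psi(g(t)+\varepsilon+r\bar x)-\psi(g(t)+\varepsilon)$.

If $|u\T x|\le L_1$, then $D=\bar D$. Otherwise $D$, $\bar D$ and $B_u-\phi_u$ have the same sign, $|D|\ge|\bar D|$, and $|B_u-\phi_u|\ge2\eta$. In both cases,
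\[
D(B_u-\phi_u)-2\eta|D|\ge\bar D(B_u-\phi_u)-2\eta|\bar D|.
\]
Since $|\bar D|\le rL_1$, it follows that
\begin{equation}\label{ident}
Q_h(D,B_u)\ge\eta P_n|D|+P_n\{\bar D(B_u-\phi_u)\}-c_1r/4 .
\end{equation}

Given $(t,\varepsilon)$, both $\bar D$ and $B_u$ are nondecreasing functions of $u\T x$, so their covariance is nonnegative. If $|\varepsilon|\le L$, the increments of $\bar D$ are at least $r\psi'(2L+2LL_1)$ times those of $\psi(\bar x)$. The increments of $B_u$ are at least those of $\psi(\bar x)$. Writing the covariance with an independent copy of $x$, we see that it is then at least $r\psi'(2L+2LL_1)\operatorname{Var}(\psi(\bar x)|t)$. This variance is at least $1/(4L)$, by $H5$ and $|B_u-\psi(\bar x)|\le1/(4L)$. Thus $H2$ gives $E\{\bar D(B_u-\phi_u)\}\ge c_1r$.

The quotient $\bar D/r=\bar x\int_0^1\psi'(g(t)+\varepsilon+vr\bar x)\,dv$ is bounded and uniformly Lipschitz in $(r,\bar x)$. Hence the class $\{\bar D(B_u-\phi_u)/r\}$, indexed by $(r,u)$, is polynomial. By (\ref{max}), outside an event of probability $C/n$ all its empirical means are at least $3c_1/4$. Now iii) follows from (\ref{ident}) and $D^2\le2|D|$.

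It remains to bound $\Theta_h$. Identify functions with their vectors of sample values. Under i), $nQ_h(A,B)=A\T\mathbf RB$, where $\mathbf R$ is a symmetric matrix that depends only on the $t_i$, and
\[
A\T\mathbf RA=\sum_k\min_v\sum_iw_k(t_i)\{A(z_i)-\pi_k(t_i)\T v\}^2\in[0,|A|^2].
\]
As in \cite{dn}, write
\[
nQ_h(A_\beta,B_u)=\mu\T\mathbf R\phi_u+\mu\T\mathbf R(B_u-\phi_u)+(A_\beta-\mu)\T\mathbf RB_u .
\]
Taylor's formula gives $\mu\T\mathbf R\mu\le Cnh^{2a}$ and $\phi_u\T\mathbf R\phi_u\le Cnh^{2b}$, so the first term is at most $Cnh^s$ in absolute value. Given the $t_i$, the supremum over $u$ of the second has $L^2$ norm at most $C\sqrt n$, by (\ref{max}).

Given the $(x_i,t_i)$, Hoeffding's inequality shows that the third term is sub-Gaussian for the Euclidean distance between the vectors $B_u$. These vectors have length at most $\sqrt n$ and are covered by $(C/\eta)^C$ balls of radius $\eta\sqrt n$, for each $0<\eta<1$. Chaining gives the bound $C\sqrt n$ again. Take $nY_h$ to be the sum of these two suprema when i) holds, and zero otherwise. \fin

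\subsection{Proof of Theorem 3.1.1 a) and of Theorem 4.1}

A prime marks a quantity computed from $Z'$. The next lemma is deterministic.

\head{Lemma A.2.} \textsl{Let $Z\in\Omega_n$, $Z'\in\cN_{\alpha,\delta}(Z)$ and $h\in\cH$, and put $\Delta=\alpha+\delta+\delta^2/h^2$. For every $u$, and for $D$ as in Lemma A.1,
\begin{align}
|Q_h'(A_\beta,B_u)-Q_h(A_\beta,B_u)|&\le C\Delta+C\frac\delta h\,(h^{a_0}+\bar\xi_h),\label{st1}\\
|Q_h'(D,B_u)-Q_h(D,B_u)|&\le C\Delta+C\frac\delta h\,(P_nD^2)^{1/2}.\label{st2}
\end{align}}

\head{Proof of Lemma A.2.} Let $A$ be $A_\beta$ or $D$, and let $B=B_u$. Both are bounded by $2$ and $C$-Lipschitz in $(y,x)$. Put
\[
X_k(z)=(\pi_k(t)\T,A(z),B(z))\T,\qquad S_k=\sum_iw_k(t_i)X_k(z_i)X_k(z_i)\T .
\]
Then $nQ_h(A,B)=\sum_k\Gamma(S_k)$. In terms of the blocks of $S$, we have $\Gamma(S)=S_{AB}-S_{A\pi}S_{\pi\pi}^{-1}S_{\pi B}$ when the eigenvalue condition of Step 1 holds, and $\Gamma(S)=S_{AB}$ otherwise. For every sample, $|\Gamma(S_k)|\le CN_k$. The derivative of $\Gamma$ at $S_k$, applied to $S_k'-S_k$, is $\sum_i\{F_k(z_i')-F_k(z_i)\}$, where
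\[
F_k(z)=w_k(t)\{A(z)-\pi_k(t)\T\wh A_k\}\{B(z)-\pi_k(t)\T\wh B_k\}
\]
is built from the fits on the clean sample. We claim that
\begin{equation}\label{lin}
\Big|\Gamma(S_k')-\Gamma(S_k)-\sum_i\{F_k(z_i')-F_k(z_i)\}\Big|\le C\min\Big\{|S_k'-S_k|,\frac{|S_k'-S_k|^2}m\Big\}.
\end{equation}
Suppose that $|S_k'-S_k|\le c_2m$, with $c_2$ small. By i), the eigenvalue condition holds along the segment joining the two matrices, and the second derivatives of $\Gamma$ are $O(1/m)$ there. So Taylor's formula applies. If $|S_k'-S_k|>c_2m$, each of the three terms on the left is at most $C|S_k'-S_k|$, since $N_k+N_k'\le Cm+|S_k'-S_k|$. This proves (\ref{lin}).

Let $\delta_i=\rho(z_i,z_i')$ and $I=\{i\notin O:\delta_i\le h\}$. At most $n(\alpha+\delta^2/h^2)$ indices lie outside $I$. Let $j_k$ count those for which $t_i$ or $t_i'$ lies in $\mathcal B_k(2h)$, and write $i\sim k$ if $i\in I$ and $t_i\in\mathcal B_k(3h)$. Then
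\[
|S_k'-S_k|\le Cj_k+C\sum_{i\sim k}\delta_i/h .
\]
The sum has at most $Cm$ terms. We use the first entry of the minimum in (\ref{lin}) when $j_k$ is the larger contribution, and the second entry otherwise. The right side of (\ref{lin}) is then at most $Cj_k+C\sum_{i\sim k}\delta_i^2/h^2$, whose sum over $k$ is at most $Cn\Delta$.

The function $F=\sum_kF_k$ is bounded by $C$ and is $C$-Lipschitz in $(y,x)$. Therefore
\begin{equation}\label{first}
|Q_h'(A,B)-Q_h(A,B)|\le C\Delta+\frac1n\sum_{i\in I}\delta_i\Lambda_i,
\end{equation}
where $\Lambda_i$ is the Lipschitz constant of $F(y_i,x_i,\cdot)$ on the ball of center $t_i$ and radius $h$.

Let $A=A_\beta$. Since $\sum_kw_k=1$, we may subtract $w_k(t)\{A(z_i)-\mu(t_i)\}\{B(z_i)-\phi_u(t_i)\}$ from each $F_k$ without changing $\Lambda_i$. By ii), this gives
\[
\Lambda_i\le\frac Ch\sum_{k:\,i\sim k}(h^{a_0}+\xi_k).
\]
For $A=D$, we have directly
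\[
\Lambda_i\le\frac Ch\sum_{k:\,i\sim k}(|D(z_i)|+|\wh D_k|),\qquad|\wh D_k|^2\le\frac Cm\sum_jw_k(t_j)D(z_j)^2 .
\]
Each $i$ is related to at most $C$ indices $k$, and each $k$ to at most $Cm$ indices $i$. The Cauchy--Schwarz inequality in (\ref{first}) gives (\ref{st1}) and (\ref{st2}). \fin

\head{Proof of Theorem 3.1.1 a).} Let $Z\in\Omega_n$, and write the estimate computed from $Z'$ as $\wh\beta_h=\beta-ru$ with $0\le r\le2L$. By Step 3 and linearity,
\[
Q_h'(D,B_u)\le2\sup_v|Q_h'(A_\beta,B_v)|.
\]
Combine this with iii), (\ref{st1}) and (\ref{st2}). The last term of (\ref{st2}) is absorbed by the term $cP_nD^2$ of iii), at the cost of $C\delta^2/h^2$. Thus, for all $Z'\in\cN_{\alpha,\delta}(Z)$,
\[
|\wh\beta_h-\beta|\le C\{h^s+\Delta+\delta h^{a_0-1}+Y_h^*\},\qquad Y_h^*=(Y_h+\delta\bar\xi_h/h)1_{\Omega_n}.
\]
Suppose that $h^s\ge r_n=r_n(\alpha,\delta)$. From (\ref{rate}),
\[
\alpha+\delta\le h^s,\qquad\delta\le h^{1+a\vee b},\qquad\delta^2/n\le r_n^2h^{d+2}.
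\]
The first two inequalities give $\Delta+\delta h^{a_0-1}\le3h^s$. The third gives $\delta^2/(mh^2)\le r_n^2$. Hence, for a constant $C_0$ that does not depend on $\alpha$ or $\delta$,
\begin{equation}\label{path}
|\wh\beta_h-\beta|\le\tfrac12C_0(h^s+Y_h^*)\ \mbox{ on }\Omega_n,\qquad E(Y_h^*)^2\le Cr_n^2 .
\end{equation}
Outside $\Omega_n$ the error is at most $2L$, so a) follows. The bound $R_n\le Cr_n$ is obtained from the smallest admissible $h$, and is trivial if $r_n>h_0^s$. \fin

\head{Proof of Theorem 4.1.} We may assume $r_n\le h_0^s$. Call $h\in\cH$ \emph{bad} if $r_n\le h^s<Y_h^*$. This property does not depend on $Z'$. Let $h_*$ be the largest bad bandwidth. If there is none, let $h_*$ be half the smallest $h\in\cH$ with $h^s\ge r_n$; in that case $h_*^s\le r_n$.

Let $Z\in\Omega_n$. If $h_*<h_0$, then (\ref{path}) gives $|\wh\beta_h-\beta|\le C_0h^s$ for all $h\ge2h_*$ in $\cH$. So $\wh h\le2h_*$, and
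\[
|\wh\beta-\beta|\le|\wh\beta_{\wh h}-\wh\beta_{2h_*}|+|\wh\beta_{2h_*}-\beta|\le3C_0(2h_*)^s .
\]
If $h_*=h_0$, the error is at most $2L\le Ch_*^s$. Finally, by Chebyshev's inequality,
\[
Eh_*^s\le r_n+\sum_{h\in\cH,\ h^s\ge r_n}h^s\,\frac{Cr_n^2}{h^{2s}}\le Cr_n .
\]
The complement of $\Omega_n$ contributes at most $C/n$. \fin

\subsection{A coupling of two samples}

We use the superposition principle, Theorem 8.2.1 of \cite{ags}. Let $\mu_\tau$ be a weakly continuous curve of probability measures on a Euclidean space, indexed by a compact interval. Suppose that $\partial_\tau\mu_\tau+\dv(V_\tau\mu_\tau)=0$ in the sense of distributions, for a Borel field with $\iint|V_\tau|^2d\mu_\tau d\tau<\infty$. Then there is a process $X_\tau$ with marginals $\mu_\tau$ and absolutely continuous paths such that $\dot X_\tau=V_\tau(X_\tau)$ for almost every $\tau$.

\head{Lemma A.3.} \textsl{Let $1/h$ be a positive integer, and let $\kappa=c_0^2h^s$, where $c_0$ is a small enough constant. There are two finitely supported priors on the normal models of $\cP$, under which $\beta=\kappa e_1$ and $\beta=-\kappa e_1$ respectively, and a coupling $(Z^-,Z^+)$ of the corresponding samples, such that for all $i$ and $q\ge2$
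\begin{equation}\label{cost}
\|\rho(z_i^-,z_i^+)\|_{L^q}\le C_q\min\big\{h^{1+a\vee b},\ h^{1+s}\sqrt{1+nh^d}\big\}.
\end{equation}}

\head{Proof of Lemma A.3.} \emph{The cells.} Take a smooth triangulation of $M$ (see \cite{mun}). Split each $d$-simplex into $d+1$ pieces, according to which barycentric coordinate is largest. The ratios of the other coordinates to the largest one map each piece diffeomorphically onto $[0,1]^d$. In these coordinates $\nu$ has a smooth positive density. Composing with the successive conditional distribution functions, which form a diffeomorphism of the closed cube, makes the density constant.

Now cut each cube into $h^{-d}$ equal cubes. This tiles $M$, up to a null set, by cells $\Phi_k([0,1]^d)$ of measure at most $Ch^d$, where each $\Phi_k$ is $Ch$-Lipschitz. A point with law $\nu$ is $\Phi_k(v)$, where the label $k$ is random and $v$ is uniform on $[0,1]^d$ and independent of $k$.

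\emph{The bump.} Fix an integer $J\ge1/(a\wedge b)$. There is $\chi\in C_c^\infty((0,1)^d)$ such that $\int\chi^j$ is the $j$th moment of $N(0,1)$ for $1\le j\le J+1$. Indeed, the set of vectors $(\int\chi^j)_{1\le j\le J+1}$ is convex, since two functions can be compressed and placed side by side. Its closure contains the curve $(\zeta,\dots,\zeta^{J+1})$, $\zeta\in\R$. The normal moments are interior to the closed convex hull of this curve, because a nonzero nonnegative polynomial has a positive normal mean. Finally, a convex set and its closure have the same interior.

It follows that $\chi^{j+1}-j\chi^{j-1}$ has integral zero for $0\le j\le J$, the second term being absent if $j=0$. So there are smooth vector fields $U_j$ on the cube, with zero normal component on its faces, such that
\begin{equation}\label{div}
\dv U_j=\chi^{j+1}-j\chi^{j-1}.
\end{equation}
To construct them, let $F_l$ be the average of the right side over the first $l$ coordinates, and take $\int_0^{v_l}(F_{l-1}-F_l)\,dv_l$ as the $l$th component.

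\emph{The models.} Let $\sigma_k$ be independent uniform signs, and put $\zeta_\sigma(\Phi_k(v))=\sigma_k\chi(v)$. This function is smooth on $M$, and its derivatives of order $j$ are $O(h^{-j})$. For $-1\le\tau\le1$, define
\[
\ell_\tau=\begin{cases}c_0(h^b,\tau h^a)\T,&a\ge b,\\ c_0(\tau h^b,h^a)\T,&a<b,\end{cases}
\qquad
\Sigma_\tau=\begin{pmatrix}1+c_0^2h^{2b}&0\\0&1+\kappa^2+c_0^2h^{2a}\end{pmatrix}-\ell_\tau\ell_\tau\T .
\]
Then $|\ell_\tau|\le2c_0h^{a\wedge b}$, the derivative in $\tau$ satisfies $|\dot\ell|=c_0h^{a\vee b}$, and the eigenvalues of $\Sigma_\tau$ lie in $[1/2,2]$. Let $t$ have law $\nu$. Given $t$ and the signs, let $\omega=(x_1,y)\T$ have law $N(\zeta_\sigma(t)\ell_\tau,\Sigma_\tau)$, where $x_1$ now denotes the first coordinate of $x$. The other coordinates of $x$ are independent standard normal variables and will not be moved.

At $\tau=\pm1$, $\Sigma_\tau$ is the covariance matrix of $(\eta,\mp\kappa\eta+\varepsilon)$, with $\eta$ and $\varepsilon$ independent and standard normal. So these are normal models, with
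\[
\beta=\mp\kappa e_1,\qquad g=(\ell_{\tau,2}\pm\kappa\ell_{\tau,1})\zeta_\sigma,\qquad E(x_1|t)=\ell_{\tau,1}\zeta_\sigma .
\]
The derivatives of order $j$ of $g$ and $\phi_u$ are $O(c_0h^{a-j})$ and $O(c_0h^{b-j})$. By interpolation, $\|g\|_a+\|\phi_u\|_b\le Cc_0$. Also $\operatorname{Var}\psi(\eta)=0.39\ldots>1/3$. Hence $H1$ to $H5$ hold if $c_0$ is small.

\emph{One observation.} We drop the subscript $\tau$. Let $\varphi$ be the $N(0,\Sigma)$ density and $H(\omega,\zeta)=\varphi(\omega-\zeta\ell)$, and write $\partial_\ell$ and $\partial_{\dot\ell}$ for directional derivatives in $\omega$. Since $\dot\Sigma=-(\dot\ell\ell\T+\ell\dot\ell\T)$, we have $\partial_\tau\varphi=-\partial_\ell\partial_{\dot\ell}\varphi$. Together with $\partial_\zeta H=-\partial_\ell H$, this gives
\begin{equation}\label{stein}
\partial_\tau H=-\partial_{\dot\ell}\,(\zeta H-\partial_\zeta H).
\end{equation}
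Write $H=\sum_{j=0}^J\zeta^jH_j(\omega)+\widetilde H$, with $H_j=(-\partial_\ell)^j\varphi/j!$.

In a cell with sign $\sigma$, the density of $(\omega,v)$ is $f_\sigma=H(\omega,\sigma\chi(v))$. By (\ref{div}) and (\ref{stein}),
\begin{equation}\label{cont}
\partial_\tau f_\sigma+\dv_v(f_\sigma V_\sigma)+\dv_\omega(f_\sigma W_\sigma)=0,
\end{equation}
where
\[
f_\sigma V_\sigma=\sum_{j=0}^J\sigma^{j+1}U_j(v)\,\partial_{\dot\ell}H_j(\omega),\qquad
f_\sigma W_\sigma=\dot\ell\,\big(\zeta\widetilde H-\partial_\zeta\widetilde H\big)\big|_{\zeta=\sigma\chi(v)} .
\]
For $|\zeta|\le\|\chi\|_\infty$, every derivative of $\varphi$ of order at most $J+1$, evaluated at $\omega-\zeta\ell$, is bounded by $Ce^{C|\omega|}f_\sigma$. In particular, $|\varphi(\omega)/f_\sigma-1|\le C|\ell|e^{C|\omega|}$. Each $H_j$ carries a factor $|\ell|^j$. The remainders $\widetilde H$ and $\partial_\zeta\widetilde H$ carry a factor $|\ell|^{J+1}\le Ch|\ell|$. Thus the field $V^*=U_0(v)\,\partial_{\dot\ell}\log\varphi(\omega)$, which does not depend on $\sigma$, satisfies
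\begin{equation}\label{vel}
|V^*|\le Ch^{a\vee b}|\omega|,\qquad|V_\sigma-\sigma V^*|+h^{-1}|W_\sigma|\le Ch^se^{C|\omega|}.
\end{equation}

\emph{The sample.} The leading part of $V_\sigma$ is odd in $\sigma$, so it is small on average when the data say little about the sign. To use this, condition on the labels $k_1,\dots,k_n$, whose law does not depend on $\tau$ or on the signs. Let $n_k$ be the number of labels equal to $k$. The vector $X=(\omega_i,v_i)_{i\le n}$ has density $E_\sigma\prod_if_{\sigma_{k_i}}(\omega_i,v_i)$.

Apply (\ref{cont}) to each factor and average over the signs. The density of $X$ then solves a continuity equation in which the velocities of $v_i$ and $\omega_i$ are
\[
\bar V_i=E\{V_{\sigma_{k_i}}(\omega_i,v_i)\,|\,X\},\qquad\bar W_i=E\{W_{\sigma_{k_i}}(\omega_i,v_i)\,|\,X\}.
\]
No flux crosses the faces of the cubes, so the equation holds on all of $\R^{n(d+2)}$ after extension by zero. By Bayes' formula,
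\[
E(\sigma_k|X)=\tanh\Big(\sum_{j:\,k_j=k}\chi(v_j)\,\ell\T\Sigma^{-1}\omega_j\Big).
\]
Given the signs and the $v_j$, the argument is normal with mean $\sigma_k\iota_k$ and variance $\iota_k$, where
\[
\iota_k=\ell\T\Sigma^{-1}\ell\sum_{j:\,k_j=k}\chi(v_j)^2\le Cn_kh^{2(a\wedge b)}.
\]
Since $|\tanh r|\le\min(1,|r|)$, we get $\|E(\sigma_k|X)\|_{L^{2q}}\le C_q\min(1,h^{a\wedge b}\sqrt{n_k})$. By (\ref{vel}), H\"older's inequality and $n_{k_i}\ge1$,
\[
\|\bar V_i\|_{L^q}+h^{-1}\|\bar W_i\|_{L^q}\le C_q\,h^{a\vee b}\min(1,h^{a\wedge b}\sqrt{n_{k_i}}),
\]
uniformly in $\tau$.

The superposition principle provides a process $X_\tau$, whose values at $\tau=\pm1$ define $Z^\pm$. As $\Phi_k$ is $Ch$-Lipschitz,
\[
\rho(z_i^-,z_i^+)\le\int_{-1}^1(Ch|\bar V_i|+|\bar W_i|)(X_\tau)\,d\tau .
\]
Apply Minkowski's inequality and then average over the labels. Given $k_i$, the variable $n_{k_i}-1$ is binomial with mean at most $Cnh^d$, so $\|\sqrt{n_{k_i}}\|_{L^q}\le C_q\sqrt{1+nh^d}$. This proves (\ref{cost}). \fin

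\subsection{Proof of Theorem 3.1.1 b) and of Corollary 3.1.1}

Let $\cN(Z)$ be the neighborhood in part b). Suppose that $\beta=\beta^-$ and $\beta=\beta^+$ under two priors, and that the samples can be coupled so that $Z^+\in\cN(Z^-)$ with probability at least $1/2$. On that event, any estimator satisfies
\[
\sup_{Z'\in\cN(Z^-)}|T(Z')-\beta^-|+|T(Z^+)-\beta^+|\ge|\beta^+-\beta^-|.
\]
Its risk is therefore at least $|\beta^+-\beta^-|/4$. We apply this once for each term of (\ref{rate}).

For the first three terms, take the normal models with $g=0$, $E(x|t)=0$, $\beta^-=0$ and $\beta^+=\kappa e_1$. The Kullback--Leibler divergence for one observation is $\kappa^2/2$.
\begin{itemize}
\item For $\kappa=n^{-1/2}$, Pinsker's inequality allows a coupling in which the samples coincide with probability at least $1/2$.
\item For $\kappa=\alpha$, couple each pair of observations so that they differ with probability at most $\alpha/2$, and use Markov's inequality.
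\item For $\kappa=c_q\delta$, put $y_i^+=y_i^-+\kappa e_1\T x_i$ and use Markov's inequality again.
\end{itemize}

For the last two terms, assume $\delta>0$ and use Lemma A.3. By Markov's inequality, the risk is at least $ch^s$ as soon as the right side of (\ref{cost}) is at most $\delta/2$. The choice $1/h=\lceil C_q\delta^{-1/(1+a\vee b)}\rceil$, with $C_q$ large, gives the fourth term.

Now take $1/h=\lceil C_q(n/\delta^2)^{1/(2s+d+2)}\rceil$, so that $h^s$ has the order of the fifth term. If $nh^d\ge1$, the second entry of (\ref{cost}) gives the required bound $\delta/2$. If $nh^d<1$, then $h^s<n^{-s/d}\le n^{-1/2}$, and the fifth term is dominated by the first. This proves b). \fin

\head{Proof of Corollary 3.1.1.} Under iii), we have $s/(1+a\vee b)\ge1$ and $s/(2s+d+2)\ge1/4$. Since $(\delta^2/n)^{1/4}\le\delta+n^{-1/2}$, i) follows. Clearly i) implies ii).

Let $s>d/2$. At $\delta=n^{-1/2}$, the last two terms of (\ref{rate}) are $O(n^{-1/2})$ only if $s\ge1+a\vee b$ and $2s\ge d+2$. Hence ii) implies iii).

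If $s\le d/2$, choose $a'\ge a$ and $b'\ge b$ with $d/2<a'+b'<d/2+1$. For $c_0$ small, the models used in the lower bound for $(a',b')$ also belong to the class defined by $(a,b)$. So ii) fails, as does iii). \fin

\subsection{Proof of Theorem 3.2.1}

\emph{The Prohorov distance.} Suppose that $P_n$ and $P_n'$ are within Prohorov distance $\delta$. By the deficiency form of Hall's theorem, all but at most $\delta n$ points of $Z$ can be matched with distinct points of $Z'$ at distance at most $\delta$. So a permutation of $Z'$ lies in $\cN_{\delta,\delta}(Z)$, and Theorem 4.1 gives the upper bound.

Conversely, if $n^{-1}\sum_i\rho(z_i,z_i')^q\le\delta^{q+1}$, the Prohorov distance is at most $\delta$. The exponents of $\delta$ in (\ref{rate}) are less than $2$, so Theorem 3.1.1 b) gives
\[
R_n^\Pi(\delta)\ge c_q\,r_n(0,\delta^{1+1/q})\ge c_q\max\{n^{-1/2},\ \delta^{2/q}r_n\}.
\]
There is a constant $C_1$ such that $r_n\le4n^{-1/2}$ when $\delta\le n^{-C_1}$. For larger $\delta$, we have $\delta^{2/q}\ge n^{-\eta}$ if $q\ge2C_1/\eta$. This proves the lower bound.

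\emph{The bounded Lipschitz distance.} The lower bound holds because $d_{BL}(Z,Z')\le\delta$ on $\cN_{0,\delta}(Z)$. For the upper bound we use a minimum distance estimator, following the idea of \cite{dl} and \cite{zjs}. Let $\tilde r_n$ be the expression in braces in the statement. We may assume $\tilde r_n\le h_0^s$. Take the smallest $h\in\cH$ with $h^s\ge\tilde r_n$, and put
\[
\Lambda=h^{a_0-1}+h^{-1}\sqrt{(\log n)/m}.
\]
As in the derivation of (\ref{path}), $\delta\Lambda\le2h^s$.

Call a pair $(Z,P)$ \emph{admissible} if $P\in\cP$ and $Z$ satisfies i)--iii) of Lemma A.1 for $P$. Let $(Z,P)$ and $(Z'',P'')$ be admissible, with parameters $\beta$ and $\beta''$, and write $\beta=\beta''-ru$ with $r\ge0$. For $A=A_\beta$ and $B=B_u$, consider
\[
F(z)=\sum_kw_k(t)\{A(z)-\pi_k(t)\T\wh A_k\}\{B(z)-\pi_k(t)\T\wh B_k''\},
\]
where $\wh A_k$ is fitted on $Z$ and $\wh B_k''$ on $Z''$. The normal equations for $\wh A_k$ give $P_nF=Q_h(A,B)$, and those for $\wh B_k''$ give $P_n''F=Q_h''(A,B)$.

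By ii) for both pairs and the argument following (\ref{first}), $F$ is bounded by $C$ and locally $C\Lambda$-Lipschitz. Since $\rho$ is a length metric, $F$ is $C\Lambda$-Lipschitz. Applying iii) to the second pair, we obtain
\begin{equation}\label{two}
c|\beta-\beta''|\le Q_h''(A_\beta-A_{\beta''},B_u)\le\Theta_h+\Theta_h''+C\Lambda\,d_{BL}(Z,Z'').
\end{equation}

Define
\[
\Psi(\theta,Z')=\inf\big\{|\theta-\beta|+\Theta_h+\Lambda\,d_{BL}(Z,Z')\big\},
\]
where the infimum is over admissible pairs $(Z,P)$. The function $\Psi$ is continuous, so it has a measurable minimizer $T(Z')$ over $|\theta|\le L$. By (\ref{two}) and the triangle inequality,
\[
|\theta-\theta'|\le C\{\Psi(\theta,Z')+\Psi(\theta',Z')\}\quad\mbox{for all }\theta,\theta'.
\]
If the clean sample lies in $\Omega_n$ and $d_{BL}(Z,Z')\le\delta$, it follows that
\[
|T(Z')-\beta|\le C\,\Psi(\beta,Z')\le C(\Theta_h+\Lambda\delta)\le C(h^s+Y_h).
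\]
Taking expectations and using Lemma A.1, the risk is at most $C\tilde r_n$. \fin

\end{document}
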